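# When Does Model Mutation Speed Up Generalization? The Round Complexity of Convex Federated Learning with Secure Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMut (Hu et al. 2024) sends differently mutated copies of the global model to the clients in order to improve generalization. We prove that dispatching different models can give an advantage that no single-model server can match, and we locate the dimension at which the advantage ends.

We study $n$ i.i.d. clients with convex Lipschitz losses in dimension $d$. All clients take one local step in every round, dispatched models have bounded norm, and the server sees only the average trained model. The goal is the optimal population error $O(1/\sqrt n)$.

If $d\gtrsim n^3\log n$ and the server dispatches $M\le n^{3/2}/(d^{1/4}\log n)$ distinct models per round, the optimal number of rounds is $\Theta(n^2/M)$. If $d\gtrsim n^6\log n$, it is $\Theta(n^2)$ for every $M$. A flat minimum of radius $\rho\in[4/\sqrt n,1]$ moves this threshold to $\rho^2n^7$, up to logarithms. For $d\gtrsim n^3\log n$, mutations within the span of past aggregates give no speedup. As a special case, the known $\Omega(\varepsilon^{-4})$ lower bound for full-batch methods holds in polynomial rather than exponential dimension.

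## Introduction

In Federated Learning (FL), a server dispatches a global model, the clients train it, and the server averages the results (McMahan et al. 2017). Under secure aggregation, the server sees only this average (Bonawitz et al. 2017). The final model should perform well on the whole population of clients, including those that never took part (Yuan et al. 2022).

Hu et al. (2024) argue that sending every client the same model harms generalization. Their method, FedMut, sends each client a mutated model, with the aim of reaching a flat region of the loss. Their experiments support the idea. Their theorem, however, concerns the training loss, and its bound does not improve with mutation. It also leaves open whether a better server optimizer could obtain the same benefit from a single model. Therefore, *the basic question is whether dispatching different models is itself a resource for generalization, and how much it is worth.*

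We answer this question for convex Lipschitz losses under full participation. Training is well understood there. The subgradient method reaches error $\varepsilon$ in $O(\varepsilon^{-2})$ rounds, and polynomially many parallel queries in the domain do not improve on this once $d$ exceeds $\varepsilon^{-4}$ by a polylogarithmic factor (Bubeck et al. 2019).

Generalization behaves differently. An aggregated update can combine a weak useful direction with a strong direction that is harmless on the sampled clients and harmful on all others. The server must average about $\varepsilon^{-4}$ distinct such updates to dilute the harmful part. A single model collects one per round. Random mutation can collect $M$ per round, provided the mutations are large enough in each coordinate.

The contributions of this paper are as follows. They are stated at the optimal accuracy $\varepsilon\asymp n^{-1/2}$ and for the protocols defined in the next section.

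- For $d\gtrsim n^3\log n$, every protocol with $M$ distinct models per round and $E$ local steps needs $\Omega(n^2/(ME))$ rounds. For $E=1$, isotropic mutation matches this up to a constant when $M\le n^{3/2}/(d^{1/4}\log n)$.
- For $E=1$, mutation stops helping at $d=n^6$, up to logarithms. With a flat minimum of radius $\rho\in[4/\sqrt n,1]$, it stops at $d=\rho^2n^7$. When $\rho=1$ and $d\asymp n^3\log n$, it reduces the number of rounds from $\Theta(n^2)$ to $\tilde\Theta(n)$.
- For $d\gtrsim n^3\log n$, protocols that mutate within the span of past aggregates need $\Omega(n^2/E)$ rounds for every $M$.

## Preliminaries

### Problem Definition

Let $B$ be the Euclidean unit ball in $\mathbb R^d$. The clients $z_1,\dots,z_n$ are drawn independently from an unknown distribution. Client $z$ has a loss $f(\cdot;z)$ and a fixed subgradient rule $\nabla f(w;z)$. Write
$$F(w)=\mathbb E_z f(w;z),\qquad F^\star=\min_{B}F,\qquad F_\rho(w)=\mathbb E_\xi F(w+\rho\xi),$$
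where $\xi$ is uniform in $B$.

**Assumption 1.** Every $f(\cdot;z)$ is convex and $1$-Lipschitz on $\mathbb R^d$.

Given a target accuracy $\varepsilon$, a problem is **$\rho$-flat** if $\min_BF_\rho\le F^\star+\varepsilon/2$. Every problem is $\varepsilon/2$-flat, so $\rho=\varepsilon/2$ imposes nothing. By convexity $F_\rho$ is nondecreasing in $\rho$, so a $1$-flat problem is $\rho$-flat for all $\rho\le1$.

An **$(M,E)$-protocol**, with $1\le M\le n$, runs for $T\ge1$ rounds of the following form.

1. The server sends every client a model in $2B$, using at most $M$ distinct models. It also chooses a common step size $\eta\in[0,1/E]$.
2. Every client takes $E$ steps $w\leftarrow w-\eta\nabla f(w;z_i)$.
3. The server receives the exact average of the $n$ trained models, and nothing else.

The server may be adaptive, randomized and computationally unbounded. It outputs $\hat w\in B$, and it **learns** the problem if $\mathbb EF(\hat w)-F^\star\le\varepsilon$. The case $M=1$ covers FedAvg with any server optimizer that respects these bounds. Throughout, $c,C,\varepsilon_0$ are positive absolute constants.

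### Related Work

The closest work falls into three groups.

**Flatness-seeking FL.** These methods perturb the model on the clients (Qu et al. 2022) or on the server (Hu et al. 2024). To our knowledge, none has been proved to generalize faster than every single-model protocol.

**Generalization of full-batch methods.** Gradient descent generalizes in $O(\varepsilon^{-4})$ steps when $n\gtrsim\varepsilon^{-2}$ (Bassily et al. 2020). Amir et al. (2021) prove a matching lower bound for all full-batch methods, which correspond to $M=E=1$, in dimension $\mathrm{poly}(2^n,T,1/\varepsilon)$. Such a dimension is far too large to separate these methods from mutation. Later lower bounds in polynomial or linear dimension concern gradient descent or empirical risk minimizers (Schliserman, Sherman, and Koren 2024; Livni 2024; Burla and Livni 2026).

Our construction takes from Amir et al. the idea of tying a useful direction to sample-dependent harmful ones. It takes from Feldman (2016) the use of exponentially many nearly orthogonal directions, and from the later papers the use of a maximum over datasets to decode the sample. The new step is to make the decoding succeed at every query of an arbitrary randomized server.

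**Parallel nonsmooth optimization.** Our algorithm combines randomized smoothing (Duchi, Bartlett, and Wainwright 2012) with the stability of regularization (Bousquet and Elisseeff 2002). We claim no novelty for these ingredients. The contribution is the proof of their optimality. Our lower bounds also use the offset chain of Nemirovski (1994) and the idea of a wall function from Bubeck et al. (2019). Our wall differs from theirs because it must work for all possible samples at once.

## Our Approach

### Motivation

Suppose each aggregated gradient has the form $\varepsilon e+u_j$. Here $e$ is the useful direction, and $u_1,u_2,\dots$ are orthonormal directions that depend on the sample. A model that moves a constant distance along $e$ using $t$ such gradients also moves at least about $1/(\varepsilon\sqrt t)$ along the normalized sum of the $u_j$. If unseen clients penalize that sum, the server needs $t\gtrsim\varepsilon^{-4}$.

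Clients at different points can return different $u_j$ in the same round, and aggregation then averages them. The points must differ in directions that the server has not yet seen. This suggests isotropic mutation.

### Implementation

We call the resulting protocol IsoMut. It minimizes over $B$ the objective
$$\Phi(w)=\frac1n\sum_{i=1}^n\mathbb E_\xi f(w+\rho\xi;z_i)+\frac\varepsilon8\|w\|^2. \tag{1}$$

**Algorithm 1: IsoMut.** Split the clients into $M$ groups of size at most $2n/M$. Pair the groups, leaving at most one unpaired. Start the multi-stage accelerated stochastic gradient method of Ghadimi and Lan (2013) at $0$. Whenever it requests a gradient at $w\in B$, run one round:

1. **Mutation.** For each pair, draw a fresh uniform $\xi\in B$ and send $w+\rho\xi$ and $w-\rho\xi$ to its two groups. An unpaired group gets its own $w+\rho\xi$.
2. **Local training.** Each client takes one step with $\eta=1$.
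3. **Aggregation.** Subtract the average trained model from the average dispatched model to obtain the average gradient $g$.
4. **Update.** Return $g+\varepsilon w/4$ to the optimizer.

### Convergence Analysis

All results are under Assumption 1. Complete proofs are in the Appendix.

**Theorem 1 (Upper bound).** *Let $\varepsilon\in(0,1]$, $n\ge64/\varepsilon^2$ and $\rho\in[\varepsilon/2,1]$. IsoMut is an $(M,1)$-protocol that learns every $\rho$-flat problem in*
$$T=O\left(\frac1{M\varepsilon^4}+\frac{d^{1/4}}{\sqrt{\rho\varepsilon}}\log\frac2\varepsilon\right)\quad\text{rounds.}$$

The next two theorems are the main results.

**Theorem 2 (Lower bounds for all servers).** *Let $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-2}$ and $d\ge Cn^2\log n$. Put $D=d/(n^4\varepsilon^6\log n)$. Suppose an $(M,E)$-protocol learns every $1$-flat problem in $T$ rounds. Then:*

*(a) $TEM\ge c\min\{\varepsilon^{-4},D\}$.*

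*(b) $TE\ge c\min\{\varepsilon^{-4},D^{1/3}\}$.*

*(c) If every dispatched model lies in the linear span of the averages received so far, then $TE\ge c\min\{\varepsilon^{-4},D\}$.*

**Theorem 3 (Where mutation stops helping).** *Let $\varepsilon\le\varepsilon_0$, $n\ge\varepsilon^{-2}$, $\rho\in[\varepsilon/2,1]$ and $d\ge C\rho^2n^4\varepsilon^{-6}\log n$. For every $M$, an $(M,1)$-protocol that learns every $\rho$-flat problem needs $T\ge c\varepsilon^{-4}$ rounds.*

**Corollary 1 (Round complexity at the optimal rate).** *Let $n$ be sufficiently large, $\varepsilon=8/\sqrt n$ and $\rho\in[\varepsilon/2,1]$. Let $T^\star(M)$ be the least number of rounds in which some $(M,1)$-protocol learns every $\rho$-flat problem.*

*(i) If $d\ge Cn^3\log n$, then $T^\star(M)=\Theta(n^2/M)$ for $M=1$ and for all*
$$M\le\frac{\sqrt\rho\;n^{7/4}}{d^{1/4}\log n}.$$

*(ii) If $d\ge C\rho^2n^7\log n$, then $T^\star(M)=\Theta(n^2)$ for all $M$.*

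| Problem class | One model | $\Theta(n^2/M)$ rounds for $M$ up to | No gain once $d$ reaches |
|---|---|---|---|
| All problems | $\Theta(n^2)$ | $n^{3/2}/d^{1/4}$ | $n^6$ |
| $1$-flat problems | $\Theta(n^2)$ | $n^{7/4}/d^{1/4}$ | $n^7$ |

Table 1: Corollary 1 for $d\gtrsim n^3\log n$. Logarithms are omitted in the last two columns.

## Discussion

**The FedMut rule.** FedMut gives each layer at most three distinct values per round. On losses that depend on one layer with $d$ parameters, it is therefore a protocol with $M=3$. Theorem 2(a) applies to it under full participation, plain local gradient steps, and our bounds on norms and step sizes. In this setting the idea of dispatching different models is correct, but a growing speedup needs a different mutation rule.

**Full-batch methods.** For $M=E=1$, Theorem 2(a) remains true if the server also sees the average loss at each dispatched model. This is the oracle of Amir et al. (2021). For $n\ge\varepsilon^{-2}$, their $\Omega(\varepsilon^{-4})$ bound thus holds in dimension $O(n^4\varepsilon^2\log n)$.

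**Privacy protection.** IsoMut uses only the aggregate, but we prove no privacy guarantee. A malicious server can abuse distinct dispatch (Pasquini, Francati, and Ateniese 2022). Our lower bounds cover such servers as long as they follow the protocol definition.

**Communication overhead.** As in FedAvg, each client receives one model and uploads one model per round. The speedup in rounds is therefore also a saving in total communication and client computation.

**Limitations.** We do not determine $T^\star(M)$ for $d\ll n^3$. Below the threshold in (ii), a polynomial gap also remains between our bounds when $M$ is well above the range in (i). We prove tightness only for $E=1$. The lower bounds do not cover partial participation, client-specific step sizes, or loss reports when $M>1$. The speedup is proved only for convex losses.

## Conclusion

For convex Lipschitz losses with full participation and one local step, the number of distinct dispatched models is a resource for generalization. Between dimensions $n^3$ and $\rho^2n^7$, up to logarithms, it reduces the optimal number of rounds linearly over a polynomial range of $M$. Beyond that threshold no mutation rule gains more than a constant factor.

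## Appendix

### Proof of Theorem 1

We use two published facts.

- If $h$ is convex and $1$-Lipschitz, then $\mathbb E_\xi h(w+\rho\xi)$ has gradient $\mathbb E_\xi\nabla h(w+\rho\xi)$, and this gradient is $\sqrt d/\rho$-Lipschitz (Duchi, Bartlett, and Wainwright 2012).
- Let $\Phi$ be $L$-smooth and $\lambda$-strongly convex on $B$, with initial gap at most $1$. Given unbiased gradients of variance at most $s^2$, the multi-stage method reaches expected gap $\Delta$ in $O(\sqrt{L/\lambda}\log(2/\Delta)+s^2/(\lambda\Delta))$ queries, all in $B$ (Ghadimi and Lan 2013).

Fix the clients. The aggregate $g$ is unbiased for the gradient of the first term of (1). It is a sum of independent vectors, one for each pair or unpaired group. Their norms are bounded by fixed weights that are at most $4/M$ and sum to $1$. Its variance is therefore at most $4/M$.

Take $\lambda=\varepsilon/4$, $L=\sqrt d/\rho+\lambda$ and $\Delta=\varepsilon^3/128$. Let $\tilde w$ minimize $\Phi$ over $B$. After the stated number of rounds,
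$$\mathbb E\|\hat w-\tilde w\|\le\sqrt{2\Delta/\lambda}=\varepsilon/4.$$

Replacing one client changes $\Phi$ by a $2/n$-Lipschitz function, so it moves $\tilde w$ by at most $2/(\lambda n)\le\varepsilon/8$. By exchanging that client with a fresh one, the expected population and empirical smoothed losses at $\tilde w$ differ by at most $\varepsilon/8$. The regularizer is at most $\varepsilon/8$ on $B$. Hence
$$\mathbb EF_\rho(\tilde w)\le\min_BF_\rho+\varepsilon/4\le F^\star+3\varepsilon/4.$$
Since $F\le F_\rho$ and $F_\rho$ is $1$-Lipschitz, $\mathbb EF(\hat w)\le F^\star+\varepsilon$. ∎

### The Hard Problem

Set
$$\delta=32\varepsilon,\qquad m=50n^2,\qquad \mu=\frac1{512n^2\delta},\qquad \ell=C_0\sqrt{\frac{\log n}{d}}.$$

If $u$ is uniform on a sphere centered at the origin in a subspace of dimension at least $d/2$, then $\Pr(|\langle u,x\rangle|>s\|u\|\|x\|)\le2e^{-ds^2/4}$ for fixed $x$. We choose the absolute constant $C_0$ so that
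$$\Pr\left(|\langle u,x\rangle|>\tfrac16\ell\sqrt k\,\|u\|\|x\|\right)\le n^{-20k}\qquad\text{for all }k\ge1. \tag{2}$$

We choose $\varepsilon_0$ and $C$ so that $\delta\le1/2048$, $\ell\le1/(2n)$ and $m+2+n^2\le d/2$. Then
$$n^{-1/2}\le\delta/32,\qquad \ell\sqrt n\le\delta/64,\qquad \mu\le\delta/32,\qquad 2\ell/n\le n^{-2}\le\mu/4.$$

The construction has three parameters: a positive integer $N\le1/(1024\delta^4)$, an offset $\gamma\ge0$, and a switch $\omega\in\{0,1\}$. Put $\beta=32\delta^2\sqrt N\le1$. We will always choose the parameters so that
$$2\beta\ell+N\gamma<\mu/2. \tag{3}$$

**Random directions.** Draw a uniformly random orthonormal family $\phi_1,\dots,\phi_m,p,e$. For every $n$-element set $A\subset[m]$, independently draw a uniform orthonormal family $u_{A,1},\dots,u_{A,N}$ in its orthogonal complement. Define
$$v_A=\frac1n\sum_{z\in A}\phi_z,\qquad \bar u_A=\frac1{\sqrt N}\sum_{j=1}^Nu_{A,j},$$
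$$g_{A,0}=v_A+64\delta p,\qquad g_{A,j}=\delta e+\beta u_{A,j}\quad(1\le j\le N).$$

**The wall.** The wall is used only for Theorem 3. Let $R=64\rho$, and let $\mathcal G$ consist of $\delta e$, $\delta p$ and all $g_{A,j}$ with $0\le j\le N$. Define
$$W(w)=\max\left\{\langle r,w\rangle-\tfrac R2\|r\|^2:\ \|r\|\le1,\ |\langle r,g\rangle|\le\delta R\ \text{ for all }g\in\mathcal G\right\}. \tag{4}$$
The function $W$ is convex, nonnegative and $1$-Lipschitz. Its gradient is the unique maximizer $r$.

**The losses.** A client $z$ is uniform in $[m]$ and has loss
$$f(w;z)=\langle\phi_z,w\rangle+\max\left\{\begin{array}{ll}64\delta\left(\langle p,w\rangle+\tfrac14\right)+\omega\frac\delta RW(w)&\text{(gate)}\\[2pt] \max_{A,\ 1\le j\le N}\ \langle g_{A,j}-v_A,w\rangle-j\gamma&\text{(links)}\\[2pt] \max_{A\not\ni z}\ -\langle\bar u_A,w\rangle-6\delta&\text{(penalties)}\end{array}\right\}.$$
Its subgradient uses the first maximal piece. The order is the gate, then the links by increasing $j$, then the penalties.

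The protocol is run on $f/3$. Below, $F$ is the mean of $f$, and local steps on $f$ have total step size at most $1/3$ per round.

**Lemma 1.** *The losses $f/3$ satisfy Assumption 1 and form a $\rho$-flat problem. If $\omega=0$, the problem is $1$-flat. Moreover, $F^\star\le-\delta/2$.*

*Proof.* Since $\delta/R\le1$, every piece is convex and $2$-Lipschitz. So $f$ is $3$-Lipschitz.

Apart from the wall, there are at most $(N+2)m^n$ slopes $q$ in the maximum, each of norm at most $2$. The sub-Gaussian maximal inequality gives
$$\mathbb E\max_q\langle q,\xi\rangle\le2\sqrt{2\log((N+2)m^n)/d}\le\varepsilon/2$$
for large $C$. A perturbation of norm at most $\rho$ changes the wall term by at most $\rho\delta/R=\varepsilon/2$. Thus $F_\rho\le F+\varepsilon$, which gives flatness after division by $3$. Without the wall, the same argument applies with radius $1$.

At $w=-(e+p)/2$ we have $W(w)\le R$. The gate is at most $-15\delta$, the links are at most $-\delta/2$, the penalties equal $-6\delta$, and $\langle\phi_z,w\rangle=0$. ∎

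### What the Server Sees

With probability at least $0.99$ the sampled clients are distinct. Fix such a sample $S$; it is independent of the random directions. Abbreviate $g_j=g_{S,j}$ and $u_j=u_{S,j}$.

For $z\in S$ put $\zeta_z=\phi_z-v_S$. These vectors have norm at most $1$, sum to zero, and are orthogonal to $g_0,\dots,g_N$. Define
$$H(w)=\max\left\{\langle g_0,w\rangle+16\delta+\omega\tfrac\delta RW(w),\ \max_{1\le j\le N}\langle g_j,w\rangle-j\gamma\right\},$$
with the same order for selecting $\nabla H$.

For $z\in S$, the function $f(w;z)-\langle\zeta_z,w\rangle$ is the maximum of $H(w)$ and two kinds of *foreign* pieces:
$$\langle g_{A,j}+v_S-v_A,w\rangle-j\gamma\quad(A\ne S,\ j\ge1),\qquad\qquad \langle v_S-\bar u_A,w\rangle-6\delta\quad(A\not\ni z).$$

Call $x\in3B$ **typical** if it satisfies the following three conditions.

- **(T1)** $\left|\langle\phi_z,x\rangle-\mathbf 1[z\in S]\frac{\langle p,x\rangle}{64n\delta}\right|\le\ell$ for all $z\in[m]$.
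- **(T2)** $|\langle u_{A,j},x\rangle|$ and $|\langle\bar u_A,x\rangle|$ are at most $\ell\sqrt{|S\setminus A|}$ for all $A\ne S$ and all $j$.
- **(T3)** $|\langle\bar u_S-32\delta e,x\rangle|\le\ell$.

Call $x$ **blocked** if $\langle u_j,x\rangle\ge-\ell$ for some $j$.

**Lemma 2.** *Consider at most $n^3$ vectors in $3B$ that are functions of $g_0,\dots,g_N$ and independent randomness. With probability at least $1-1/n$, all of them are typical.*

*Proof.* The vectors $\phi_z-\mathbf 1[z\in S]p/(64n\delta)$ and $\bar u_S-32\delta e$ have fixed norms of at most $2$. They are orthogonal to $g_0,\dots,g_N$; for the last vector this follows from $\beta/\sqrt N=32\delta^2$. The construction is rotation invariant. So, given $g_0,\dots,g_N$, each of these vectors is uniform on a sphere in the orthogonal complement. Inequality (2) with $k=1$ and a union bound give (T1) and (T3).

For (T2), condition on $\phi_1,\dots,\phi_m,p,e,u_1,\dots,u_N$ and the independent randomness. This fixes the given vectors. For $A\neq S$, each $u_{A,j}$ and $\bar u_A$ remains uniform on the unit sphere of a subspace of dimension $d-m-2$. At most $(nm)^k\le n^{4k}$ sets satisfy $|S\setminus A|=k$. Apply (2) and sum over $k$. ∎

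The next lemma is the core of the argument. To get below the gate, a query must move along $-g_0$, and so it carries a code for the sample. The code makes the links of $S$ dominate those of every other set.

**Lemma 3.** *Let $x$ be typical and blocked, and let $z\in S$. Let $\tau\in[0,1]$, with $\tau=0$ if $\omega=1$. Then*
$$\nabla f(x-\tau\zeta_z;z)=\nabla H(x)+\zeta_z.$$
*If also $x\in B$, then $F(x)\ge-3\delta/8$.*

*Proof.* Put $w=x-\tau\zeta_z$, so $\|w\|\le4$. Every piece of $H$ has the same value and gradient at $w$ as at $x$. Since $x$ is blocked,
$$H(w)\ge\max_{j\ge1}\big(\langle g_j,x\rangle-j\gamma\big)\ge\delta\langle e,x\rangle-\beta\ell-N\gamma\ge-4\delta. \tag{5}$$
It suffices to show that every foreign piece is strictly smaller than $H(w)$.

A penalty has $A\not\ni z$, so $A\ne S$. By (T2), its value is at most $\delta/8+\ell\sqrt n-6\delta<-5\delta$.

Now consider a foreign link, and put $k=|S\setminus A|\ge1$. Its value is at most $3\delta+\ell\sqrt n+\delta/4<4\delta$. If $\langle p,x\rangle\ge-1/8$, the gate of $H$ is at least $8\delta-3\delta/32$, which is larger.

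Suppose instead that $\langle p,x\rangle<-1/8$. Condition (T1) gives
$$\big|\langle v_S-v_A,x\rangle-8k\mu\langle p,x\rangle\big|\le2k\ell/n. \tag{6}$$
Also $\langle v_S-v_A,\zeta_z\rangle=\mathbf 1[z\notin A]/n-k/n^2$. Hence
$$\langle v_S-v_A,w\rangle\le-k\mu+2k\ell/n+k/n^2\le-k\mu/2.$$
By (T2) and (3), the foreign link is at most
$$\delta\langle e,x\rangle+k(\beta\ell-\mu/2)\le\delta\langle e,x\rangle+\beta\ell-\mu/2<\delta\langle e,x\rangle-\beta\ell-N\gamma.$$
Together with (5), this proves the first claim.

For the second claim, let $x\in B$. The mean of the linear terms $\langle\phi_z,x\rangle$ is at least $-m^{-1/2}\ge-\delta/32$. By (5), for every $z\in[m]$ the maximum in $f(x;z)$ is at least $\delta\langle e,x\rangle-\delta/16$. If $\langle e,x\rangle\ge-1/4$, this gives $F(x)\ge-11\delta/32$.

If $\langle e,x\rangle<-1/4$, then (T3) gives $-\langle\bar u_S,x\rangle\ge8\delta-\ell\ge6\delta$. The penalty with $A=S$ makes the maximum nonnegative for every $z\notin S$. The clients in $S$ have total probability $n/m\le1/100$, and their maximum is at least $-2\delta$. So $F(x)\ge-\delta/32-\delta/50$. ∎

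A **simulation** runs the protocol with all clients using a common substitute gradient of norm at most $3$. The substitute may depend on the problem only through $g_0,\dots,g_N$. The *points* of a simulation are its gradient evaluation points and its output. They lie in $3B$.

Call the simulation **faithful** if all its points are typical and blocked, and the substitute equals $\nabla H$ at every evaluation point.

**Lemma 4.** *Suppose that, for every sample of distinct clients, a simulation is faithful with probability at least $0.99$. Then the protocol fails to learn some problem $f/3$.*

*Proof.* Consider a faithful simulation. By Lemma 3 and induction over local steps, the real iterate of client $z$ is its simulated iterate minus $\tau\zeta_z$. Here $\tau$ is the total step size used so far in the round. We only use $\omega=1$ with $E=1$, where all evaluations occur at $\tau=0$.

The value of $\tau$ is common to all clients, and $\sum_{z\in S}\zeta_z=0$. So the real and simulated averages agree in every round, and the outputs agree.

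By Lemmas 1 and 3, the excess loss for $f/3$ is then at least $\delta/24$. Excess loss is always nonnegative, so its expectation is at least $0.98\,\delta/24>\varepsilon$. Some fixed choice of the random directions attains at least this expectation. ∎

### Proof of Theorem 2

Take $\omega=0$. In each part we assume that the chosen $N$ is at least $1$, since otherwise the claim follows from $T\ge1$. Rounding $N$ down only changes $c$.

**Part (a).** Take $\gamma=0$ and $N=\lfloor c\min\{\varepsilon^{-4},D\}\rfloor$. Condition (3) reads $64\delta^2\sqrt N\,\ell<1/(1024n^2\delta)$, which holds for small $c$.

Suppose $TEM<N$, and simulate with $\nabla H$. There are at most $N$ distinct points, so by Lemma 2 they are all typical with probability at least $1-1/n$.

For each $j$, also run the simulation with link $j$ deleted from $H$, using the same server randomness. This run does not depend on $u_j$. Given all the other directions, $u_j$ is uniform on a unit sphere in a subspace of dimension at least $d/2$. By (2), with probability at least $1-1/n$, we have $|\langle u_j,x\rangle|\le\ell$ for every $j$ and every point $x$ of the $j$-th run.

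The original simulation selects at most $TEM<N$ distinct links, so some link $j$ is never selected. Deleting that link changes no gradient, so the original simulation coincides with the $j$-th run. All its points are therefore blocked, and Lemma 4 applies.

For $M=E=1$, the real average loss at a query equals $H$ there, by the proof of Lemma 3. Deleting an unselected link does not change this value. The argument therefore also covers loss reports.

**Part (b).** Take $\gamma=3\beta\ell$ and $N=\lfloor c\min\{\varepsilon^{-4},D^{1/3}\}\rfloor$. The left side of (3) is at most $160\delta^2N^{3/2}\ell$, so (3) holds for small $c$.

Suppose $TE<N$. Number the local steps consecutively by $t=1,\dots,TE$, and regard the output as a point of step $TE+1\le N$. At step $t$, simulate using only the gate and links $1,\dots,t$.

The points of step $t$ depend only on $g_0,\dots,g_{t-1}$ and the server's randomness. Let $V_t$ be the span of these vectors. Given them, each $u_j$ with $j\ge t$ is uniform on the unit sphere of $V_t^\perp$. By (2), with probability at least $1-1/n$, every point $x$ of every step $t$ satisfies
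$$|\langle u_j,x\rangle|\le\tfrac16\ell\operatorname{dist}(x,V_t)\le\ell\qquad\text{for all }j\ge t. \tag{7}$$

So all points are blocked. Since $\gamma>2\beta\ell$, link $t$ strictly dominates every later link, and the substitute equals $\nabla H$. There are at most $nN+1\le n^3$ points, so Lemmas 2 and 4 finish the proof.

**Part (c).** Take $N$ as in (a) and $\gamma=\beta\ell/N$. Then (3) holds for small $c$. Suppose $TE<N$, and use the simulation of (b).

Every evaluation point of step $t$ now lies in $V_t$. Thus $\langle u_j,x\rangle=0$ for $j\ge t$, and link $t$ dominates the later links because $\gamma>0$. The output is blocked by (7). Lemmas 2 and 4 apply as before. ∎

### Proof of Theorem 3

Take $\omega=1$, $N=\lfloor1/(1024\delta^4)\rfloor$ and $\gamma=41R\ell$. The assumption on $d$ gives
$$\ell\le\frac{c'\varepsilon^3}{\rho n^2}\le\frac{4c'\varepsilon^3\rho}{n},$$
where $c'$ can be made as small as we wish by increasing $C$. The second inequality uses $\rho^2n\ge1/4$. For small $c'$, the standing assumptions of the construction hold, as do (3) and
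$$2\ell\sqrt n\le\delta^3R,\qquad 2\ell/n\le8\mu R/100. \tag{8}$$

Suppose $T<N$. Let $W_t$ be the function (4) with $\mathcal G$ replaced by $\{g_0,\dots,g_{t-1}\}$. In round $t$, simulate using links $1,\dots,t$ and the gate with $W_t$ in place of $W$.

For an evaluation point $x$ of round $t$, put $r=\nabla W_t(x)$. Both $x$ and $r$ depend only on $g_0,\dots,g_{t-1}$ and the server's randomness. The vector
$$h_t=\beta e-\delta\sum_{1\le j<t}u_j$$
is orthogonal to $V_t$, and its squared norm is $\beta^2+(t-1)\delta^2$. By (2) and Lemma 2, the following hold together with probability at least $0.99$:

- All points and all maximizers $r$ are typical and satisfy (7).
- Every maximizer $r$ of round $t$ satisfies $|\langle h_t,r\rangle|\le\ell\|h_t\|$.

In particular, all points are blocked. It remains to show that the substitute equals $\nabla H$.

**Step 1: the simulated wall is the true wall.** We check that $r$ satisfies every constraint in (4). We have
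$$\big(\beta^2+(t-1)\delta^2\big)e=\delta\sum_{1\le j<t}g_j+\beta h_t.$$
Since $|\langle r,g_j\rangle|\le\delta R$ for $j<t$ and $\beta^2=1024\delta^4N$, it follows that
$$|\langle r,\delta e\rangle|\le\delta R\,\frac{N\delta^2}{\beta^2+N\delta^2}+\delta\ell\le\delta R-\delta^3R+\delta\ell.$$

Every $g_{A,j}$ with $j\ge1$ that is omitted from $W_t$ has $|\langle r,u_{A,j}\rangle|\le\ell\sqrt n$, by (T2) or (7). By (8), its constraint holds. The constraint for $\delta e$ holds as well.

For the remaining constraints, put $y=\langle p,r\rangle$. All conditions are symmetric under $r\mapsto-r$, so assume $y\ge0$. By (T1), every $A$ satisfies
$$64\delta y-\ell\le\langle g_{A,0},r\rangle\le65\delta y+\ell.$$
Taking $A=S$ gives $\delta y\le\delta R$, which is the constraint for $\delta p$.

If $y\le R/100$, the display gives $|\langle g_{A,0},r\rangle|\le\delta R$ directly. If $y>R/100$, then (6) applied to $r$, together with (8), gives $\langle v_S-v_A,r\rangle\ge0$. In that case
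$$0\le\langle g_{A,0},r\rangle\le\langle g_0,r\rangle\le\delta R.$$

So $r$ is feasible for (4), and it is optimal over a larger feasible set. Hence $W(x)=W_t(x)$ and $\nabla W(x)=r$.

**Step 2: no later link is selected.** Recall that $x\in2B$, and put $s=\operatorname{dist}(x,V_t)$.

Suppose $s\ge120R$. The unit vector along the component of $x$ orthogonal to $V_t$ is feasible for $W_t$, so $W_t(x)\ge s-R/2$. The gate of $H$ is then at least $-113\delta+119\delta=6\delta$. Every link $j\ge t$ is at most $2\delta+\ell$, so none of them is selected.

Suppose $s<120R$. Then (7) gives $|\langle u_j,x\rangle|\le20R\ell$ for $j\ge t$. Since $\gamma=41R\ell$, link $t$ strictly dominates every later link.

In both cases the substitute equals $\nabla H(x)$. The simulation is faithful, and Lemma 4 gives $T\ge N\ge c\varepsilon^{-4}$. ∎

### Proof of Corollary 1

With $\varepsilon=8/\sqrt n$ we have $\varepsilon^{-4}\asymp n^2$ and $D\asymp d/(n\log n)$. The lower bounds follow from Theorems 2(a) and 3. In the stated range of $M$, the second term of Theorem 1 is $O(n^2/M)$.

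A single model needs only $O(\varepsilon^{-4})$ rounds in any dimension. To see this, set $\rho=0$ in (1). The projected subgradient method for strongly convex functions reaches gap $\Delta$ in $O(1/(\lambda\Delta))$ steps, and the rest of the proof of Theorem 1 is unchanged. This gives the remaining upper bounds. ∎
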